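# Sublattice Symmetry Breaking for Maximum Matchings of Diluted Lattices: Limit Theorems via Optimal Partial Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the large-scale structure and the fluctuations of maximum matchings of the weakly site-diluted lattice torus in every dimension $d\ge3$. First, we prove the sublattice symmetry breaking predicted by Bhola, Biswas, Islam and Damle: exactly one Dulmage–Mendelsohn region is giant, and its sublattice type is random. This holds even when the two sublattices have exactly equally many vacancies. Second, the number of unmatched vertices has a skew-normal limit law. Both results rest on the dual of an optimal partial transport problem, whose potential retains a free additive constant. We pin the constant at its two extreme values and prove a joint central limit theorem for the two pinned problems. As a byproduct, we count the extended zero modes of the random hopping matrix.

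## 1. Introduction

Delete a small random fraction of the sites of the cubic lattice and take a maximum matching of what remains. A positive density of sites, called *monomers*, stays unmatched. The Dulmage–Mendelsohn decomposition confines the monomers to canonical regions, each of which carries monomers of one sublattice only. The same regions support the zero modes of a quantum particle hopping on the diluted lattice.

Bhola, Biswas, Islam and Damle [3] computed these regions on three-dimensional tori with equally many vacancies on the two sublattices. They found that regions of both types percolate once the vacancy density falls below about $0.60$. Below about $0.35$, each sample has a giant region of one type and only small regions of the other. They predicted a low-dilution phase with *spontaneous sublattice symmetry breaking*. To our knowledge, this prediction has not been proved.

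Rigorous work has addressed neighboring questions. The monomer density converges by [4]. Gaussian fluctuations are known for the matching number of sparse Erdős–Rényi graphs [11] and for monomer–dimer ground states with continuous weights on tori [14]. Maximum matchings of diluted lattices also govern the game studied in [2], mainly when one sublattice is diluted much more than the other.

The dual of the matching problem is a diluted hard-core model at zero temperature, which resembles the random field Ising model. At finite activity the planar model has no phase transition, and one is expected for $d\ge3$ [1]. The Peierls argument of Ding and Zhuang [8], axiomatized in [6], gives long-range order for disordered systems under ordered boundary conditions.

Such order does not settle the prediction, for two reasons. First, a giant region appears on the torus only if one ordered dual solution is *strictly* better than the other. The obvious tie-breaker, the difference of the sublattice sizes, is zero in the ensemble of [3]. Second, regions are connected through occupied sites only, so vacancies and dual contours must be controlled together.

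A similar dual problem appears in the work of Kim and Kwon [13] on adversarial risk, which they express as an optimal partial transport cost. They derive a central limit theorem (CLT) from the boundedness, uniqueness and stability of the dual potential, through the Efron–Stein method of [7]. They also observe that uniqueness up to an additive constant is insufficient. When class sizes are random, the constant changes the limiting variance, so it has to be pinned, for instance by unmatched mass.

An analogous additive constant is our order parameter. At low dilution, trapped monomers pin the potential only on small islands, and the constant is free in the bulk. Fixing it at either extreme gives a stable potential, to which the Efron–Stein method applies. The two resulting values differ by the imbalance of the class sizes *after trapped monomers are discounted*. This imbalance has order $L^{d/2}$ on a torus of side $L$, even when the actual class sizes agree.

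The theorems of [13] concern strictly convex costs and a fixed population, so we prove what we need, following their stability and Efron–Stein scheme in Lemma 4.1. Our contour estimate adapts [8], with the coarse-graining of [10] and Dobrushin's shift [9]. CLTs under stability of one-site increments appear in [18] and, for the random field Ising model with plus boundary conditions, in [5]. Selection of a phase by a random energy difference is a familiar picture for that model [17], and is rigorous in mean field [15].

### 1.1. Our contributions

- **Symmetry breaking (Theorem 2.1).** At low dilution there is one giant region, and every component of its complement has polylogarithmic diameter. We find the limiting law of its type.
- **A non-Gaussian limit (Theorem 2.2).** In the same regime the monomer number is asymptotically skew-normal.
- **A Gaussian limit under uniqueness (Theorem 2.3).** At any dilution for which the pinned potentials agree, the CLT holds and the symmetry is unbroken. This covers high dilution, so a phase transition occurs.
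- **Extended zero modes (Theorem 2.4).** At low dilution, order $L^{d/2}$ zero modes cannot be chosen with small support.

### 1.2. Problem setting

Fix $d\ge3$ and $\delta\in(0,1)$, and put $p=1-\delta$. For even $L$, let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$ and $n=L^d$. Let $V_1$ and $V_2$ be the even and odd sites. A configuration $\omega\in\{0,1\}^{\mathbb T}$ marks each site as occupied ($1$) or vacant ($0$). Let $G$ be the graph induced by the occupied sites, and let $N_i$ be the number of occupied sites in $V_i$.

Under $\mathbb P$, sites are independently occupied with probability $p$. For fixed $t\in\mathbb R$, let $\mathbb P_t$ be $\mathbb P$ conditioned on
$$N_1=\lfloor (pn+t\sqrt n)/2\rfloor,\qquad N_2=\lfloor (pn-t\sqrt n)/2\rfloor .$$
The ensemble of [3] is $\mathbb P_0$.

Let $\nu$ be the matching number of $G$. The monomer numbers are $W_i=N_i-\nu$ and $W=W_1+W_2$. Let $D_i$ be the set of occupied sites in $V_i$ that some maximum matching misses. Let $R_i$ consist of $D_i$ and its neighbors in $G$. The components of $R_i$ are the *regions of type $i$*. Translation by the first unit vector $e$ exchanges the two types.

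### 1.3. Remarks on the additive constant

A matching is a partial transport plan between the two classes, with cost $0$ along edges and $\infty$ elsewhere. Its dual is
$$N_1+N_2-\nu=\max\Big\{\sum_x\omega_xg(x):\ 0\le g\le1,\ \ g(x)+g(y)\le1\text{ for }x\sim y\Big\}.$$
Without vacancies, the potential equal to $c$ on $V_1$ and $1-c$ on $V_2$ is optimal for every $c\in[0,1]$.

We encode integer potentials by sets. Call $S$ *$i$-closed* if it contains all $2d$ lattice neighbors of each site of $S\cap V_i$. A $1$-closed set gives the potential equal to $1_S$ on $V_1$ and $1-1_S$ on $V_2$. For $B\subseteq\mathbb T$, or finite $B\subset\mathbb Z^d$, define
$$H_i(S)=\sum_{x\in S\cap V_i}\omega_x-\sum_{x\in S\setminus V_i}\omega_x,\qquad W_i(B)=\max\{H_i(S):S\subseteq B\text{ is $i$-closed}\}.\tag{1.1}$$
The König–Ore deficiency formula [16] gives $W_i(\mathbb T)=W_i$. For smaller $B$, problem (1.1) pins the constant outside $B$, at $c=0$ if $i=1$ and at $c=1$ if $i=2$.

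Since $H_i$ is additive, optimizers of (1.1) are closed under unions and intersections. Let $S_i(B)$ be the smallest and $T_i(B)$ the largest. We omit $B$ when $B=\mathbb T$.

**Example 1.1.** Remove the $2d$ neighbors of an even site, and remove $2d$ even sites far from each other and from these. The isolated site is a trapped even monomer. Since $N_1=N_2$, there must also be an odd monomer, although no local obstruction traps one. Thus equal class sizes still leave an imbalance in the bulk.

### 1.4. Notation

- Distances and diameters are taken in the $\ell^\infty$ norm, and $B_r(x)$ is the closed ball. Connectivity is nearest-neighbor, and $\partial A$ is the edge boundary of $A$.
- The configuration $\omega^{x,j}$ is $\omega$ with $\omega_x$ set to $j$, and $\nabla_xF=F(\omega^{x,1})-F(\omega^{x,0})$.
- We identify $\mathbb T$ with $(-L/2,L/2]^d\cap\mathbb Z^d$, which couples all $L$ under $\mathbb P$. Throughout, $L$ is large and $\ell=\lceil(\log L)^5\rceil$.
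- An event is *overwhelming* if its complement has $\mathbb P$-probability $O(L^{-k})$ for every $k$. The event defining $\mathbb P_t$ has probability of order $1/n$, so the same bound then holds under $\mathbb P_t$.
- $Z$ and $Z'$ are independent standard Gaussians. The constants $C,c>0$ in estimates depend only on $d$.

## 2. Main results

The limits are described by the pinned potentials on $\mathbb Z^d$. Set $S_i^\infty=\bigcup_rS_i(B_r(0))$ and
$$a=1\{0\in S_1^\infty(\omega^{0,1})\},\qquad b=1\{0\in S_2^\infty(\omega^{0,0})\},$$
$$\theta=\mathbb E(1-a-b),\qquad w=\mathbb E\big[\omega_0\big(1_{S_1^\infty}(0)-1_{S_2^\infty}(0)\big)\big].$$
Here $a$ and $1-b$ are the gains in the dual value from occupying the origin under the two pinnings. We will see that $a+b\le1$, so $\theta$ is the probability that these gains differ.

For finite $A$, let $\chi_A=\prod_{x\in A}(\omega_x-p)/\sqrt{p\delta}$ and $\hat\psi(A)=\mathbb E[\psi\chi_A]$. Define
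$$\mathcal V(\psi)=p\delta\sum_A\frac{\hat\psi(A)^2}{|A|+1},\qquad \sigma^2=\mathcal V(a-b),\qquad \tau^2=\mathcal V(1-a-b).$$
Let $\sigma_0^2$ and $\tau_0^2$ be the same sums without the term $A=\emptyset$.

**Theorem 2.1 (Symmetry breaking).** *For each $d\ge3$ there is $\delta_0>0$ such that the following holds for $0<\delta<\delta_0$. The constants $\theta,\sigma_0,\tau_0$ are positive, and under $\mathbb P$ and each $\mathbb P_t$:*

1. *With probability tending to one, there is a region $K_*$ such that every component of $\mathbb T\setminus K_*$, and hence every other region, has diameter less than $\ell$.*
2. *The fraction $|K_*|/n$ converges in probability to a constant $\mu(\delta)>1/2$, and $\mu(\delta)\to1$ as $\delta\to0$.*
3. *The probability that $K_*$ has type $1$ tends to $1/2$ under $\mathbb P$, and to $\Pr(\theta t+\tau_0Z'>0)$ under $\mathbb P_t$.*

*Proof.* See Section 4.5. ∎

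The case $t=0$ is the prediction of [3]. For $t\ne0$, the giant region carries monomers of the *smaller* sublattice with positive limiting probability.

**Theorem 2.2 (Limit law of the monomer number).** *For $0<\delta<\delta_0$,*
$$\frac{W-wn}{\sqrt n}\ \xrightarrow{d}\ \begin{cases}\sigma Z+\tau|Z'|&\text{under }\mathbb P,\\ \sigma_0Z+|\theta t+\tau_0Z'|&\text{under }\mathbb P_t.\end{cases}$$
*None of these limits is Gaussian.*

*Proof.* See Section 4.4. ∎

The next result is the counterpart of the unique-potential case of [13].

**Theorem 2.3 (CLT under uniqueness).** *Let $\delta\in(0,1)$ and suppose that $\theta=0$. Then, under $\mathbb P$,*
$$\frac{W-\mathbb EW}{\sqrt n}\xrightarrow{d}\sigma Z,\qquad \frac{|R_1|-|R_2|}{n}\to0\ \text{ in probability}.$$
*The hypothesis holds whenever the occupied sites of $\mathbb Z^d$ do not percolate.*

*Proof.* See Section 4.1. ∎

Finally, let $\mathbf H$ be a weighted adjacency matrix of $G$, with independent real edge weights that have densities. Let $\mathcal L$ be the span of the vectors in $\ker\mathbf H$ whose support has diameter at most $L/4$.

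**Theorem 2.4 (Extended zero modes).** *Let $0<\delta<\delta_0$. With probability tending to one, $\mathcal L$ is spanned by vectors whose support has diameter less than $\ell$. Moreover, $n^{-1/2}\dim(\ker\mathbf H/\mathcal L)$ converges in law to $\tau|Z'|$ under $\mathbb P$, and to $|\theta t+\tau_0Z'|$ under $\mathbb P_t$.*

*Proof.* See Section 4.6. ∎

## 3. Preliminaries

### 3.1. Optimal sets and regions

A set $S$ is $1$-closed exactly when $S^c$ is $2$-closed, and $H_1(S)-H_2(S^c)=N_1-N_2$. Hence
$$S_1^c=T_2\supseteq S_2,\qquad S_2^c=T_1\supseteq S_1.\tag{3.1}$$
Let $X_i(B)$ be the set of occupied sites of $V_i$ that lie in $B$ together with all their lattice neighbors. Writing $N_G(X)$ for the set of neighbors of $X$ in $G$, we can restate (1.1) as
$$W_i(B)=\max_{X\subseteq X_i(B)}\big(|X|-|N_G(X)|\big).\tag{3.2}$$

**Lemma 3.1.** *For even $x$,*
$$\nabla_xW_1(B)=1\{x\in S_1(B)(\omega^{x,1})\},\qquad \nabla_xW_2(B)=-1\{x\in S_2(B)(\omega^{x,0})\}.$$
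*Moreover, $R_i$ is the set of occupied sites of $S_i$.*

*Proof.* Add $1_S(x)$ to an integer-valued objective. The maximum increases by one if every new optimizer contains $x$, and is unchanged otherwise. This gives both formulas.

An occupied even site $x$ lies in $D_1$ exactly when its removal preserves $\nu$, that is, when $\nabla_xW_1=1$. So $D_1$ is the set of occupied even sites of $S_1$. The set formed by $D_1$ and its lattice neighbors is a $1$-closed subset of $S_1$ of value at least $H_1(S_1)$. It therefore equals $S_1$. The case $i=2$ is symmetric. ∎

**Lemma 3.2.** *Let $B\subseteq B'$. Then $S_i(B)\subseteq S_i(B')$, and each component of $S_i(B')$ contained in $B$ is contained in $S_i(B)$. The same holds for $T_i$. Also, $T_i(B)\cup S_i(B')$ is optimal in $B'$.*

*Proof.* Let $M$ and $M'$ be optimal in $B$ and $B'$. Consider the pair $(M\cap M',\,M\cup M')$ and, for a component $K\subseteq B$ of $M'$, the pair
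$$\big(M\cup K,\ (M'\setminus K)\cup(M\cap K)\big).$$
Each pair consists of an $i$-closed subset of $B$ and one of $B'$, with total value $H_i(M)+H_i(M')$. So each is a pair of optimizers. Taking $M,M'$ smallest or largest gives the claims. ∎

Define $a_r,b_r$ like $a,b$, with $S_i(B_r(0))$ in place of $S_i^\infty$. Then $a_r\uparrow a$ and $b_r\uparrow b$. Since $W_1-W_2=N_1-N_2$, the two lemmas give
$$a_r\le\nabla_0W_1=1+\nabla_0W_2\le1-b_r\qquad(r\le L/3).\tag{3.3}$$

### 3.2. Contours

For an edge set $\Gamma$, let $\overline\Gamma$ be its set of endpoints. Call $\Gamma$ *connected* if $\overline\Gamma$ is a connected set of sites. At most $C^k$ connected sets of $k$ edges have a given site as an endpoint. The *contours* of $S\subseteq\mathbb T$ are the maximal connected subsets of $\partial S$. A contour is *essential* if it is not of the form $\partial A$.

**Lemma 3.3.** *An essential contour has at least $L^{d-1}$ edges. A union of contours of $S$ that includes all or none of the essential ones has the form $\partial A$.*

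*Proof.* The edges of $\partial S$ in a plaquette belong to a single contour. So every contour $\gamma$ meets every plaquette in an even number of edges. The cycle space of $\mathbb T$ over $\mathbb F_2$ is generated by the plaquettes and any one straight loop in each direction. If $|\gamma|<L^{d-1}$, these loops can be chosen to avoid $\gamma$. Then $\gamma$ meets every cycle evenly, so it is a boundary. The second claim holds because boundaries form an $\mathbb F_2$-vector space containing $\partial S$. ∎

## 4. Proofs

### 4.1. CLT from the stability of potentials

**Lemma 4.1.** *Let $\Psi_L$ be a function on $\{0,1\}^{\mathbb T}$ that is invariant under even translations. Suppose that $\nabla_x\Psi_L\to\psi_x$ in $L^2(\mathbb P)$ for $x=0,e$. Then $(\Psi_L-\mathbb E\Psi_L)/\sqrt n$ converges in law to a centered Gaussian with variance $\frac12(\mathcal V(\psi_0)+\mathcal V(\psi_e))$.*

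*Proof.* For $x\in A$ we have $\hat\Psi_L(A)=\sqrt{p\delta}\,\widehat{\nabla_x\Psi_L}(A\setminus\{x\})$. Therefore
$$\operatorname{Var}\Psi_L=\sum_x\mathcal V(\nabla_x\Psi_L)\le p\delta\sum_x\mathbb E(\nabla_x\Psi_L)^2,$$
which is the Efron–Stein inequality.

Let $\Psi_L^r$ be the part of the expansion $\sum_A\hat\Psi_L(A)\chi_A$ over nonempty sets of diameter at most $r$. Applying the inequality to the remainder gives
$$\limsup_L\frac{\operatorname{Var}(\Psi_L-\Psi_L^r)}n\le\frac{p\delta}2\sum_{x=0,e}\ \sum_{\operatorname{diam}(A\cup\{x\})>r}\hat\psi_x(A)^2 .$$
The right side tends to zero as $r\to\infty$.

For fixed $r$, we have $\Psi_L^r=\sum_xY_x$, where
$$Y_x=\sum_{A\ni x,\ \operatorname{diam}A\le r}\hat\Psi_L(A)\chi_A/|A|.$$
These centered variables are uniformly bounded and have a dependency graph of bounded degree. Such a sum, divided by $\sqrt n$, is asymptotically Gaussian whenever its variance divided by $n$ converges [12]. Here that ratio converges to the asserted variance, truncated at diameter $r$. Letting $r\to\infty$ finishes the proof. ∎

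*Proof of Theorem 2.3.* If $\theta=0$, then (3.3) gives $\nabla_0W=2\nabla_0W_1-1\to a-b$ in $L^2$. The translated statement holds at $e$, so Lemma 4.1 gives the CLT.

For $x\in V_i$ we have $1_{D_i}(x)=\omega_x\nabla_xW_i$. By (3.3), this agrees with a function of $\omega$ on $B_r(x)$ outside an event of probability at most $\mathbb E(1-a_r-b_r)$, which tends to zero. So $1_{R_i}(x)$ is also uniformly approximable by local functions, and $\operatorname{Var}|R_i|=o(n^2)$. By symmetry, $\mathbb E|R_1|=\mathbb E|R_2|$.

Finally, the maximum in (3.2) splits over occupied clusters. If the cluster of the origin in $\omega^{0,1}$ is finite, then for large $r$ the increments $\nabla_0W_i(B_r(0))$ are those of the monomer numbers of that cluster. Their difference is one, so $a_r+b_r=1$. ∎

### 4.2. Rigidity of the additive constant

A *wall* is a connected edge set $\Gamma$ for which there is an optimal set $S$ on $\mathbb T$ such that every edge of $\Gamma$ lies in $\partial S$ or has a vacant endpoint. By complementation, we may take $S$ optimal for $H_1$.

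Let $\tilde\omega$ be an independent copy of $\omega$. For $A\subseteq\mathbb T$, define
$$\omega^A_y=\begin{cases}\omega_y&y\notin A,\\ \omega_{y+e}&y\in A,\ y+e\in A,\\ \tilde\omega_y&y\in A,\ y+e\notin A.\end{cases}$$
For each fixed $A$, the configuration $\omega^A$ has law $\mathbb P$.

**Proposition 4.2.** *For every $\lambda>0$ and all sufficiently small $\delta$, uniformly in large $L$, in $x$ and in $m\ge1$,*
$$\mathbb P\big(\text{some wall $\Gamma$ has $x\in\overline\Gamma$ and }|\Gamma|\ge m\big)\le e^{-\lambda m^{1/4}}.$$

*Proof.* Call $k$ *bad* if some connected $\Gamma$ with $k$ edges and $x\in\overline\Gamma$ satisfies one of the following:

- (a) $\omega$ and $\tilde\omega$ together have more than $k/(12d)$ vacancies in $\overline\Gamma$;
- (b) $W(\omega^A)\ge W(\omega)+k/(4d)$ for some $A$ with $\partial A\subseteq\Gamma$.

By a union bound, (a) occurs with probability at most $(C\delta^{1/(12d)})^k$. By Lemma A.1, (b) occurs with probability at most $e^{-\lambda'k^{1/4}}$, where $\lambda'$ is arbitrarily large for small $\delta$. So it suffices to show that a wall $\Gamma_0$ as in the statement makes some $k\ge m$ bad.

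*Step 1: enlarging the wall.* Let $S$ be a $1$-closed optimizer associated with $\Gamma_0$. We may assume that (a) fails for $\Gamma_0$. Then at least half of its edges lie in $\partial S$.

Let $\gamma$ be the union of the contours of $S$ that share an edge with $\Gamma_0$. If one of them is essential, add all essential contours to $\gamma$, and join each to $x$ by a path of at most $dL\le L^{d-1}$ edges. Let $\Gamma$ consist of $\Gamma_0$, $\gamma$ and these paths. It is connected, and Lemma 3.3 gives
$$\gamma=\partial A\ \text{ for some }A,\qquad m\le k:=|\Gamma|\le3|\gamma|.$$

*Step 2: erasing $\gamma$.* Put $M=S\triangle A$, so that $\partial M=\partial S\setminus\gamma$. Define
$$S'=\{y:\ y+e\,1_A(y)\in M\}.$$
Let $u_y=\pm(2\cdot1_S(y)-1)$, with the plus sign on $V_1$, and define $u'$ from $S'$ in the same way. A set is $1$-closed exactly when $u_y+u_z\le0$ on all edges $yz$. In that case the sum is $-2$ on boundary edges and $0$ on all others. Note that $u'_y=u_y$ if $y\notin A$, and $u'_y=u_{y+e}$ if $y,y+e\in A$.

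For an edge $yz$, consider the connected set $Q=\{y,z,y+e,z+e\}$.

- If $Q\subseteq A^c$, then $(u'_y,u'_z)=(u_y,u_z)$.
- If $Q\subseteq A$, then $(u'_y,u'_z)=(u_{y+e},u_{z+e})$.
- Otherwise $Q$ contains an edge of $\gamma$. Every edge of $\partial S$ inside $Q$ belongs to the same contour, hence to $\gamma$. So $1_M$ is constant on $Q$, and $yz\notin\partial S'$.

Thus $S'$ is $1$-closed, and $\partial S'$ injects into $\partial S\setminus\gamma$. Summing over edges gives $\sum_yu_y=-|\partial S|/d$, and likewise for $u'$. Hence
$$\sum_yu'_y-\sum_yu_y\ge|\gamma|/d.\tag{4.1}$$

*Step 3: comparing values.* We have $\sum_y\omega_yu_y=2H_1(S)-N_1+N_2=W(\omega)$. Similarly, $\sum_y\omega^A_yu'_y\le W(\omega^A)$. After cancellation,
$$W(\omega^A)-W(\omega)\ge\sum_{y\in A,\ y+e\notin A}\tilde\omega_yu'_y-\sum_{y\in A,\ y-e\notin A}\omega_yu_y.$$
With all occupation variables replaced by $1$, the right side becomes the left side of (4.1). All sites in these two sums lie in $\overline\Gamma$. So if (a) fails for $\Gamma$, the right side is at least $k/(3d)-k/(12d)=k/(4d)$, and (b) holds. ∎

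Let $\rho(x)$ be the largest $m$ such that some wall with $m$ edges lies in $B_{2m}(x)$, with $\rho(x)=0$ if there is none. A vacant site has $\rho\ge1$. By Proposition 4.2,
$$\mathbb P(\rho(x)\ge m)\le\sum_{k\ge m}(4k+1)^de^{-\lambda k^{1/4}}\le\varepsilon e^{-2m^{1/4}}\qquad(m\ge1),\tag{4.2}$$
where $\varepsilon=\varepsilon(\delta)\to0$ as $\delta\to0$. Choose $\delta_0\le1/2$ such that $\varepsilon\le1/20$ for $\delta<\delta_0$. We assume $\delta<\delta_0$ for the rest of Section 4.

The event $\mathcal G$ that all walls have fewer than $\ell/2$ edges is overwhelming. Call $J\subseteq\mathbb T$ *confined* if, for each $x\in J$, we have $\rho(x)\ge1$ and the component of $x$ in $J$ lies in $B_{2\rho(x)}(x)$. Subsets of confined sets are confined. On $\mathcal G$, the components of a confined set have diameter less than $\ell$.

**Lemma 4.3.** *Assume $\mathcal G$. Let $J$ be an optimal set on $\mathbb T$, a component of one, or a region. Then $J$ or $J^c$ is confined. In particular, $S_1$ or $S_2$ is confined.*

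*Proof.* In each case every contour $\gamma$ of $J$ is a wall. For regions this follows from Lemma 3.1. If $|\gamma|=m$, then $\overline\gamma$ lies in a cube $Q$ with $2m<\ell$ sites per side. By Lemma 3.3 and the connectivity of $\mathbb T\setminus Q$, we have $\gamma=\partial I_\gamma$ for some $I_\gamma\subseteq Q$.

The function $1_J+\sum_\gamma1_{I_\gamma}$ is constant modulo $2$. Replacing $J$ by $J^c$ if necessary, assume that it is zero. Then every $x\in J$ lies in some $I_\gamma$. No path in $J$ uses an edge of $\gamma$, so the component of $x$ lies in $Q\subseteq B_{2m}(x)$. Also $\rho(x)\ge m$.

The last assertion follows from (3.1). ∎

### 4.3. Stability of the pinned potentials

**Proposition 4.4.** *For every finite $B\subset\mathbb Z^d$, site $x$, $r\ge0$ and $i=1,2$,*
$$\mathbb P\big(x\in T_i(B)\text{ and its component there reaches distance $r$ from }x\big)\le2\varepsilon e^{-r^{1/4}}.$$

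*Proof.* Call this event $\mathcal A$. Embed $B$ in $\mathbb T$ and let $L\to\infty$. Put $\mathcal B=\mathcal G\cap\{S_i\text{ is confined}\}$. By Lemma 4.3 and symmetry, $\mathbb P(\mathcal B)\ge1/2-o(1)$.

The event $\mathcal B$ is invariant under even translations. The average of the even translates of $1_{\mathcal A}$ has variance $O(1/n)$. Therefore
$$\mathbb P(\mathcal A\cap\mathcal B)=\mathbb P(\mathcal A)\mathbb P(\mathcal B)+o(1).$$

By Lemma 3.2, $T_i(B)\cup S_i$ is optimal on $\mathbb T$. On $\mathcal A\cap\mathcal B$, its component $K$ containing $x$ lies within distance $\ell+1$ of $B$. So $K^c$ is not confined, and Lemma 4.3 shows that $K$ is. Hence $\rho(x)\ge\max(1,r/2)$, and (4.2) gives the bound. ∎

**Corollary 4.5.** *The constants $\theta,\sigma_0,\tau_0$ are positive.*

*Proof.* Conditioning on $\omega_0=1$ in Proposition 4.4 gives $\mathbb Ea_r\le2\varepsilon/p$. If $b_r=1$, then by Lemma 3.1 the set $S_2(B_r(0))(\omega^{0,0})$ remains optimal for $\omega^{0,1}$. So $0\in T_2(B_r(0))(\omega^{0,1})$, and $\mathbb Eb_r\le2\varepsilon/p$ as well.

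Thus $(a,b)=(0,0)$ with probability $\theta\ge1-4\varepsilon/p>0$. When all neighbors of the origin are vacant, $(a,b)=(1,0)$. Neither $a-b$ nor $1-a-b$ is almost surely constant, so each has a nonzero coefficient at some $A\ne\emptyset$. ∎

We now count the trapped monomers. Define
$$U_i=\bigcup_{y\in\mathbb T}S_i(B_\ell(y)),\qquad F_i=H_i(U_i).$$
The set $U_i$ is $i$-closed, so $F_i\le W_i$. Whether $x\in U_i$ depends only on $\omega$ in $B_{2\ell}(x)$, and Lemma 3.2 gives
$$x\in S_i(B_\ell(x))\ \Longrightarrow\ x\in U_i\ \Longrightarrow\ x\in S_i(B_{2\ell}(x)).\tag{4.3}$$
In particular, $\nabla_xF_i$ is bounded by $C\ell^d$ and depends only on $\omega$ in $B_{4\ell}(x)$.

Let $\mathcal G'$ be the event that all components of $S_i(B)$ have diameter less than $\ell$, for $i=1,2$ and every ball $B$ of radius at most $L/3$. It is overwhelming by Proposition 4.4. On $\mathcal G'$, Lemma 3.2 shows that for every such ball
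$$y\in S_i(B)\iff y\in S_i(B\cap B_\ell(y)),\qquad\text{and hence}\qquad S_i(B)\subseteq U_i.\tag{4.4}$$

**Lemma 4.6.** *We have $\nabla_0F_1\to a$ and $\nabla_0F_2\to-b$ in $L^2$. Moreover, $\mathbb E(F_1+F_2)=wn+o(1)$.*

*Proof.* Let $B=B_{4\ell}(0)$. Suppose that $\omega^{0,0}$ and $\omega^{0,1}$ both lie in $\mathcal G'$, which is an overwhelming event. By (4.3) and (4.4), the sets $U_i$ and $S_i(B)$ agree on $B_{2\ell}(0)$ in both configurations. Outside $B_{2\ell}(0)$, neither set changes when $\omega_0$ is switched. Therefore $\nabla_0F_i=\nabla_0W_i(B)$, which equals $a_{4\ell}$ for $i=1$ and $-b_{4\ell}$ for $i=2$. The bound $|\nabla_0F_i|\le C\ell^d$ handles the exceptional event.

By symmetry,
$$\mathbb E(F_1+F_2)=n\,\mathbb E\big[\omega_0\big(1_{U_1}(0)-1_{U_2}(0)\big)\big].$$
If $1_{U_i}(0)\ne1_{S_i^\infty}(0)$, then by (4.3) and Lemma 3.2 the component of $0$ in $S_i(B_r(0))$ leaves $B_\ell(0)$ for all large $r$. This has probability at most $2\varepsilon e^{-\ell^{1/4}}=o(1/n)$. ∎

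### 4.4. Limit law of the monomer number

Set
$$\Sigma=F_1+F_2,\qquad \Delta=(N_1-F_1)-(N_2-F_2).$$

**Lemma 4.7.** *On $\mathcal G$, we have $W=\Sigma+|\Delta|$. If also $\Delta>0$, then $T_2$ is confined.*

*Proof.* If $S_i$ is confined, Lemma 3.2 gives $U_i=S_i$, so $F_i=W_i$. By Lemma 4.3, one of the nonnegative numbers $W_1-F_1$ and $W_2-F_2$ therefore vanishes. Their difference is $\Delta$, so their sum is $|\Delta|$. If $\Delta>0$, then $S_1$ is not confined, so $S_1^c=T_2$ is. ∎

**Proposition 4.8.** *The pair $n^{-1/2}(\Sigma-wn,\Delta)$ converges in law to $(\sigma Z,\tau Z')$ under $\mathbb P$, and to $(\sigma_0Z,\theta t+\tau_0Z')$ under $\mathbb P_t$.*

*Proof.* Translation by $e$ preserves $\Sigma$ and changes the sign of $\Delta$. In particular, $\mathbb E\Delta=0$. By Lemma 4.6, the function $\alpha\Sigma+\beta\Delta$ satisfies the hypothesis of Lemma 4.1 with
$$\psi_0=\alpha(a-b)+\beta(1-a-b),$$
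and with $\psi_e$ a translate of $\alpha(a-b)-\beta(1-a-b)$. By the parallelogram law, the limiting variance is $\alpha^2\sigma^2+\beta^2\tau^2$. The Cramér–Wold device proves the first claim.

For the second claim, remove the linear parts:
$$\Sigma^\circ=\Sigma-(\mathbb E\nabla_0\Sigma)(N_1+N_2-pn),\qquad \Delta^\circ=\Delta-(\mathbb E\nabla_0\Delta)(N_1-N_2).$$
All increments $\nabla_x$ of these two functions are centered. The same argument shows that $n^{-1/2}(\Sigma^\circ-wn,\Delta^\circ)$ converges to $(\sigma_0Z,\tau_0Z')$ under $\mathbb P$. Since $\mathbb E\nabla_0\Delta\to\theta$, it remains to transfer this limit to $\mathbb P_t$.

Sample $\omega$ from $\mathbb P$. Let $k_j$ be the absolute difference between $N_j$ and its prescribed value, so $k_j=O_P(\sqrt n)$. Let $P_j$ be the occupied sites of $V_j$ if $N_j$ is too large, and the vacant sites otherwise. With probability tending to one, $|P_j|\ge\delta n/4$. Flip a uniformly chosen set of $k_j$ sites of $P_j$, independently for $j=1,2$. By exchangeability, the resulting configuration $\omega'$ has law $\mathbb P_t$.

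Let $\Psi$ be $\Sigma^\circ$ or $\Delta^\circ$. Only $O_P(\ell^d)$ flipped sites lie within distance $4\ell$ of another flipped site. Flipping one site at a time gives
$$\Psi(\omega')-\Psi(\omega)=\sum_{j=1,2}\pm\sum_{x\in P_j\text{ flipped}}\nabla_x\Psi(\omega)+O_P(\ell^{2d}).$$
Given $\omega$, the $j$th inner sum has variance $O(k_j\ell^{2d})$ and mean
$$\frac{k_j}{|P_j|}\sum_{x\in P_j}\nabla_x\Psi.$$
Now $\nabla_x\Psi$ is centered and independent of $\omega_x$. So the sums $\sum_{V_j}\omega_x\nabla_x\Psi$ and $\sum_{V_j}(1-\omega_x)\nabla_x\Psi$ are centered, and by locality they have variance $O(n\ell^{3d})$. The conditional mean is therefore $O_P(\ell^{3d/2})$. We conclude that $\Psi(\omega')-\Psi(\omega)=o_P(\sqrt n)$. ∎

*Proof of Theorem 2.2.* Combine Lemma 4.7 and Proposition 4.8. Since $\tau\ge\tau_0>0$, each limit has an independent summand that is nonnegative and nonconstant. By Cramér's decomposition theorem, it is not Gaussian. ∎

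### 4.5. The giant region

*Proof of Theorem 2.1.* Positivity of the constants is Corollary 4.5. Let $\mathcal C_r(x)$ be the event that a path of occupied sites in $B_r(x)\setminus T_2(B_{2r}(x))$ joins $x$ to a site at distance $r$. By Lemma 3.2 these events decrease in $r$, so the limit
$$\mu=\lim_{r\to\infty}\tfrac12\big(\mathbb P(\mathcal C_r(0))+\mathbb P(\mathcal C_r(e))\big)$$
exists on $\mathbb Z^d$. Let $K_1=\{x\in\mathbb T:\mathcal C_\ell(x)\text{ holds}\}$. Changing one site changes $|K_1|$ by at most $C\ell^d$. By the bounded differences inequality, $|K_1|=(\mu+o(1))n$ on an overwhelming event.

Now assume $\mathcal G$ and $\Delta>0$. By Lemma 4.7, $T_2$ is confined. By Lemma 3.2, it agrees with $T_2(B_{2\ell}(x))$ on $B_\ell(x)$. Since $S_1=T_2^c$, the set $K_1$ consists of the sites $x\in R_1$ whose region reaches distance $\ell$ from $x$. No confined region meets $K_1$.

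Suppose that $K$ is a region of type $1$ that is not confined. By Lemma 4.3, $K^c$ is confined. Then all other regions are confined, and $K$ lies in no ball of radius $\ell$. Hence $K=K_1$. So $K_1$ is either empty or a region of type $1$ with confined complement.

A site with $\rho(x)=0$ is occupied and lies outside $T_2$. Its region has type $1$ and is not confined, so $x\in K_1$. By (4.2),
$$\mathbb E\big[(n-|K_1|)\,1_{\mathcal G\cap\{\Delta>0\}}\big]\le\varepsilon n.$$
Proposition 4.8 gives $\mathbb P(\Delta>0)\to1/2$. Hence $\mu\ge1-2\varepsilon$, and $K_1$ is nonempty on an overwhelming event.

We take $K_*=K_1$ when $\Delta>0$. When $\Delta<0$, translation by $e$ gives the same conclusions with type $2$. Overwhelming events transfer to $\mathbb P_t$. By Proposition 4.8 and $\tau_0>0$, the probability that $\Delta=0$ tends to zero in every ensemble, and the sign of $\Delta$ has the stated limiting law. ∎

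### 4.6. Zero modes

*Proof of Theorem 2.4.* The restriction of a kernel vector to either sublattice is again a kernel vector. Let $\mathcal K_i(B)$ be the space of kernel vectors supported in $X_i(B)$.

A square submatrix between the two sublattices has a nonzero determinant polynomial exactly when its rows and columns can be perfectly matched. So, almost surely, the columns indexed by $X_i(B)$ have rank equal to the largest size of a matching from $X_i(B)$. The deficiency formula and (3.2) give $\dim\mathcal K_i(B)=W_i(B)$. In particular, $\dim\ker\mathbf H=W$ and $\mathcal K_i(B)=\mathcal K_i(S_i(B))$.

Assume $\mathcal G\cap\mathcal G'$. By (4.4),
$$\mathcal L\subseteq\mathcal K_1(U_1)\oplus\mathcal K_2(U_2).$$
By (4.3), $U_i\cap B_\ell(x)\subseteq S_i(B_{3\ell}(x))$ for every $x$. So all components of $U_i$ have diameter less than $\ell$. Since $U_i$ is $i$-closed, $\mathcal K_i(U_i)$ is spanned by vectors supported on single components. The inclusion is therefore an equality, which proves the first claim.

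For each ball $B$ of radius $\ell$, Lemma 3.2 gives $S_i(B)=S_i(S_i(B))\subseteq S_i(U_i)$. Thus $S_i(U_i)=U_i$ and $W_i(U_i)=F_i$. It follows that $\dim(\ker\mathbf H/\mathcal L)=W-\Sigma=|\Delta|$, and Proposition 4.8 applies. ∎

## 5. Conclusion and future work

We have proved that the symmetry-broken phase predicted in [3] exists in every dimension $d\ge3$. A single asymptotically Gaussian variable $\Delta$ describes it. The sign of $\Delta$ selects the additive constant of the dual potential, and with it the type of the giant region. Its modulus counts the extended zero modes and produces the non-Gaussian part of the monomer fluctuations.

Two parts of the numerical phase diagram remain open. Our value of $\delta_0$ is far below the observed threshold, and we do not know whether Theorems 2.1 and 2.2 hold whenever $\theta>0$. We also do not establish the intermediate phase, in which regions of both types percolate.

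## Appendix A. A maximal inequality for shifted disorder

The argument follows [8, 10]. We include it because our disorder is Bernoulli, our symmetry is a shift, and our domain is a torus.

**Lemma A.1.** *Fix a site $x$ and $k\ge1$. Let $\mathcal F$ be the family of sets $A$ such that $\partial A\subseteq\Gamma$ for some connected $\Gamma$ with $k$ edges and $x\in\overline\Gamma$. For every $\lambda>0$ and all $\delta$ small enough in terms of $\lambda$ and $d$,*
$$\mathbb P\Big(\max_{A\in\mathcal F}W(\omega^A)\ge W(\omega)+\frac k{4d}\Big)\le e^{-\lambda k^{1/4}}.$$

*Proof. Increments.* For real $s$,
$$\log\mathbb Ee^{s(\omega_0-p)}\le\min\{|s|,\ \delta s^2e^{|s|}/2\}\le\kappa s^2/2,\qquad \kappa=\max\{\sqrt\delta,\ 4/\log(1/\delta)\}.$$
The last inequality follows by splitting at $|s|=\frac12\log(1/\delta)$.

The configurations $\omega^A$ and $\omega^{A'}$ agree outside a deterministic set $J$ of at most $2|A\triangle A'|$ sites. Let $\overline W$ be $W$ averaged over the coordinates in $J$. It takes the same value at both configurations. Since $|\nabla_yW|\le1$, the difference $W-\overline W$ is a sum of $|J|$ martingale differences $c_y(\omega_y-p)$ with predictable $|c_y|\le1$. Hence
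$$\mathbb P\big(|W(\omega^A)-W(\omega^{A'})|>s\big)\le4\exp\Big(-\frac{s^2}{16\kappa|A\triangle A'|}\Big).\tag{A.1}$$

*Coarse-graining.* For each power of two $r\le L$, partition $\mathbb Z/L\mathbb Z$ into intervals with lengths in $[r,2r)$. Their products are the *blocks*. Let $A_r$ be the union of the blocks more than half filled by $A$. In particular, $A_1=A$.

Let $Q$ be a box with sides at most $4r$. Join each site of $A\cap Q$ to each site of $Q\setminus A$ by changing one coordinate at a time. No edge is used more than $4r|Q|$ times, so
$$\min\{|A\cap Q|,|Q\setminus A|\}\le8r\,\#\{\text{edges of $\partial A$ in }Q\}.$$
For $A\in\mathcal F$, summing over blocks gives $|A\triangle A_r|\le8rk$.

Call two adjacent blocks *discordant* if exactly one lies in $A_r$. By the same inequality, their union contains at least $r^{d-1}/16$ edges of $\partial A$. An edge lies in at most $2d$ such unions. So there are at most $q=\lfloor32dk\,r^{1-d}\rfloor$ discordant pairs.

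*Counting.* The discordant pairs determine $A_r$ up to complementation. Some walk of length at most $4k$ from $x$ visits all of $\overline\Gamma$. Mark one visited site in each discordant pair. The successive displacements between marks form at most $q$ vectors in $\mathbb Z^d$ of total $\ell^1$ norm at most $4k$. Each mark lies in at most $2d$ pairs. The number of possible sets $A_r$ is therefore at most
$$2(2d+1)^q\,2^{dq}\binom{4k+dq}{dq}\le2\exp\big(Ckr^{1-d}\log(2r)\big)\le2\exp(Ckr^{-3/2}).$$
The last step uses $d\ge3$.

*Chaining.* Let $r_*$ be the first power of two for which $q=0$ or $r>L/2$. Then $A_{r_*}$ is $\emptyset$ or $\mathbb T$, so $W(\omega^{A_{r_*}})=W(\omega)$ by translation invariance.

For each power of two $r<r_*$, apply (A.1) to all possible pairs $(A_r,A_{2r})$, with threshold $s=kr^{-1/4}/(28d)$. These thresholds sum to less than $k/(4d)$, and $|A_r\triangle A_{2r}|\le24rk$. So the probability in the lemma is at most
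$$\sum_{r<r_*}16\exp\big(-(c/\kappa-C)\,kr^{-3/2}\big).$$
For $r<r_*$ we have $r^2\le32dk$. Hence $kr^{-3/2}\ge ck^{1/4}$, and the sum has at most $C\log(2k)$ terms. Since $\kappa\to0$ as $\delta\to0$, the lemma follows. ∎
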